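# Sharp Query Complexity of Active Learning from Imperfect Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider active learning from a labeler who may flip labels or abstain, under the conditions of Yan, Chaudhuri and Javidi (2016). Suppose that at distance $\Delta$ from a threshold the labeler answers with probability at least $\Delta^\alpha$, with bias at least $\Delta^\beta$ towards the truth. Their algorithm learns the threshold from $\tilde O(\epsilon^{-\alpha-2\beta})$ queries. We show that for all $\alpha,\beta>0$ this exponent is forced only by thresholds at the edge of the domain. Away from the edge the optimal exponent is $2\beta+\min\{\alpha,2\}(1-\beta)_+$, and we attain it without knowing any parameter of the labeler. Our bounds cover general abstention rates and every distance from the edge. For smooth boundaries in dimension $d\ge2$, with polynomial rates and fixed confidence, they match up to a constant factor. Under the strongest abstention condition with $\alpha>2$, we also lower the worst-case exponent in dimension $d\ge 2$.

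## 1 Introduction

An active learner chooses the points at which a labeler is consulted, and tries to recover a classifier from few consultations. Near the decision boundary a labeler may answer incorrectly or decline to answer. A refusal carries no label, but the frequency of refusals carries information about where the boundary lies.

Yan, Chaudhuri and Javidi [14] gave an adaptive algorithm that uses both kinds of response. They assume that the response rate, the probability of not abstaining, is a nondecreasing function of the distance $\Delta$ to the boundary (Condition 1 below). If this rate is at least $f(\Delta)$ and labels have bias at least $C\Delta^\beta$ (Condition 2), they learn a threshold from $\tilde O(\epsilon^{-2\beta}/f(\epsilon/2))$ queries. If the rate equals $f(\Delta)$ and is nowhere too flat (Condition 3), they need $\tilde O(1/f(\epsilon/2))$ queries. For $\gamma$-smooth boundaries in $[0,1]^d$, both bounds are multiplied by $\epsilon^{-\kappa}$, where $\kappa=(d-1)/\gamma$.

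Their lower bounds leave three gaps. First, the hard boundaries they construct for Condition 2 lie within $O(\epsilon)$ of a face of the cube. Second, their lower bounds for Condition 3 cover $f(r)=r^\alpha$ only for $\alpha\le2$. Third, their upper and lower bounds differ by logarithmic factors.

In each case we give a better algorithm. The main idea is to compare response rates on two windows that may be much wider than the current search interval. For a threshold at distance $\rho$ from the edge, the cost under Conditions 1 and 2 is then governed by
$$
\inf_{0<r\le\max\{\epsilon,\rho\}}\frac{C^{-2}\epsilon^{-2\beta}+(r/\epsilon)^2}{f(r)} .
$$
The bound of [14] corresponds to the single choice $r\asymp\epsilon$. We prove upper and lower bounds of this form for every $f$.

The table gives the results for $f(r)=r^\alpha$, $d\ge2$ and fixed confidence. "Interior" means that the boundary stays a fixed positive distance from the faces $x_d=0$ and $x_d=1$. The algorithm is not told this distance.

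| Conditions | Boundary | Upper bound of [14] | This paper |
|---|---|---|---|
| 1, 2 | interior | $\tilde O(\epsilon^{-\alpha-2\beta-\kappa})$ | $\Theta(\epsilon^{-2\beta-\min\{\alpha,2\}(1-\beta)_+-\kappa})$ |
| 1, 2 | arbitrary | $\tilde O(\epsilon^{-\alpha-2\beta-\kappa})$ | $\Theta(\epsilon^{-\alpha-2\beta-\kappa})$ |
| 1, 3 | interior | $\tilde O(\epsilon^{-\alpha-\kappa})$ | $\Theta(\epsilon^{-\min\{\alpha,2\}-\kappa})$ |
| 1, 3 | arbitrary | $\tilde O(\epsilon^{-\alpha-\kappa})$ | $\tilde\Theta(\epsilon^{-\min\{\alpha,2\}-\kappa}+\epsilon^{-\alpha})$ |

In the last row, the only gap is a factor $\ln\ln(1/\epsilon)$ on the second term, and the lower bound is for a learner who knows $f$ up to a constant factor. For $d=1$ the table holds with $\kappa=0$, up to a factor $\ln\ln(1/\epsilon)$.

### 1.1 Related work

The closest work is [14], which builds on the non-adaptive results of [13]. We take from it the model, the three conditions, the search by quartiles, and the comparison of response rates at nearby points. Setoudehtazangi and McLachlan [9] study informative abstention asymptotically, in a correctly specified parametric model with correct labels. Work in which the classifier abstains, such as [10], concerns a different problem.

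Without abstention, Korostelev [6] and Castro and Nowak [2] studied sequential estimation of boundary fragments. We use the reduction of [2] to line searches followed by interpolation, and its bump construction for lower bounds. Ramdas and Singh [8] adapt to unknown noise on the line. Locatelli, Carpentier and Kpotufe [7] adapt to both noise and smoothness under a fixed budget. The multidimensional upper bounds of [2] (for excess risk) and [7] (for the supremum norm) contain logarithmic factors. Like [14], we use the $L^1$ loss and assume known smoothness.

Comparing a function at two points placed symmetrically about an estimate goes back to Kiefer and Wolfowitz [5]. Burkholder [1] showed that the speed of their method depends on how close the function is to being symmetric. Choosing a scale from the data is also central to recent work on symmetric location estimation from i.i.d. samples [3, 12]. Our lower bounds use the methods of Le Cam and Assouad; see [11]. What is new here is the trade-off between labels and abstentions displayed above, the choice of a window at constant overhead, and the calibration of one search line against another.

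## 2 Settings

**Notation.** For $x\in[0,1]^d$ write $x=(\tilde x,x_d)$. Put $u_+=\max\{u,0\}$, $\operatorname{sgn}0=0$ and $1/0=\infty$. Only $\tilde O$ and $\tilde\Theta$ hide logarithms. Throughout, $0<\epsilon\le1/4$ and $0<\delta<1$.

**Definition.** Let $K>0$ and $\gamma\ge1$. The class $\Sigma(K,\gamma)$ consists of the functions $g:[0,1]^{d-1}\to[0,1]$ that are $\lfloor\gamma\rfloor$ times continuously differentiable and satisfy $|g(y)-g_x(y)|\le K\|y-x\|^\gamma$ for all $x,y$. Here $g_x$ is the Taylor polynomial of degree $\lfloor\gamma\rfloor$ at $x$.

The unknown boundary is $g^*\in\Sigma(K,\gamma)$. For $d=1$ it is a threshold $\theta^*\in[0,1]$. The true label $\sigma(x)$ is $+1$ if $x_d>g^*(\tilde x)$ and $-1$ otherwise. Let $\Delta(x)=|x_d-g^*(\tilde x)|$. The *clearance* of $g^*$ is $\inf_{\tilde x}\min\{g^*(\tilde x),1-g^*(\tilde x)\}$, which may be zero.

A query at $x$ returns an independent response $Y(x)\in\{-1,0,1\}$, where $0$ means abstention. The *response rate* is $a(x)=P(Y(x)\ne0)$. An estimate $\hat g$ is *$\epsilon$-accurate* if $\|\hat g-g^*\|=\int|\hat g-g^*|\le\epsilon$. For $d=1$ this means $|\hat\theta-\theta^*|\le\epsilon$.

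Let $\mathcal F$ be a family of pairs, each consisting of a boundary and a labeler. Its *query complexity* $\Lambda(\epsilon,\delta,\mathcal F)$ is the least $n$ such that some algorithm, on every member of $\mathcal F$, outputs an $\epsilon$-accurate estimate within $n$ queries with probability at least $1-\delta$.

### 2.1 Conditions

The following are the conditions of [14] in our notation. The function $f:[0,1]\to[0,1]$ is nondecreasing.

**Condition 1.** If $\tilde x=\tilde x'$ and $\Delta(x)\ge\Delta(x')$, then $a(x)\ge a(x')$. Also, $\sigma(x)\,\mathbb EY(x)\ge0$ for all $x$.

**Condition 2.** For all $x$, $a(x)\ge f(\Delta(x))$ and $\sigma(x)\,\mathbb EY(x)\ge C\Delta(x)^\beta a(x)$.

**Condition 3.** For all $x$, $a(x)=f(\Delta(x))$. The function $f$ is positive on $(0,1]$, and there is $c\in(0,1)$ such that $f(u)\le(1-c)f(v)$ whenever $0<v\le1$ and $0\le u\le2v/3$.

In Condition 2 we take $0<C\le1$, since decreasing $C$ preserves the condition. We take $\beta>0$, and treat $\beta=0$ in Section 3.4.

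Condition 1 forces equal response rates at equal distances. So on each vertical line $a=F(\Delta)$ for a nondecreasing function $F$, which may depend on the line and need not be continuous.

Our bounds under Conditions 2 and 3 are expressed through
$$
T_2(\epsilon,\rho)=\inf_{0<r\le\max\{\epsilon,\rho\}}\frac{C^{-2}\epsilon^{-2\beta}+(r/\epsilon)^2}{f(r)},\qquad
T_3(\epsilon,\rho)=\inf_{0<r\le\max\{\epsilon,\rho\}}\frac{c^{-2}+(r/\epsilon)^2}{f(r)} .
$$
Both are at least $1$ and nonincreasing in each argument. We also write
$$
\Gamma(T,\delta)=T\ln\Big(e+\frac{\ln^2(2T)}{\delta}\Big).
$$

The lower bounds concern two families, each restricted to boundaries of clearance at least $\rho$.

- $\mathcal F_2(\rho)$: Conditions 1 and 2 hold with given $f,C,\beta$.
- $\mathcal F_3(\alpha,\rho)$: Conditions 1 and 3 hold with $c=1-(5/6)^\alpha$ and some $f$ satisfying $(r/2)^\alpha\le f(r)\le r^\alpha$.

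## 3 Learning one-dimensional thresholds

### 3.1 Algorithm

The basic task is to decide on which side of $\theta^*$ a point $t$ lies, when $|t-\theta^*|$ is of order $h$. Suppose Condition 2 holds, and fix a radius $r$.

If $a(t)\ge f(r)/2$, labels arrive often enough to settle the question in about $h^{-2\beta}/f(r)$ queries. Otherwise the response rate at least doubles between distances $|t-\theta^*|$ and $r$. Its averages over $[t-4r,t]$ and $[t,t+4r]$ then differ by a relative amount of order $h/r$, and about $(r/h)^2/f(r)$ queries detect this. Procedure 1 tries both approaches, and selects the window from a small pilot sample.

For a random variable $Z$, let $\operatorname{maj}_n(Z)$ be the sign of the sum of $n$ independent copies of $Z$. Each copy uses fresh queries and fresh randomness.

**Procedure 1: Vote$(t,h,n)$**, for $h\le t\le1-h$.

1. Set $V_1=\operatorname{maj}_n(Y(t))$.
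2. Set $V_2=\operatorname{maj}_n(|Y(t+h)|-|Y(t-h)|)$.
3. For integers $j\ge3$ let $w_j=2^jh$. Call $j$ *available* if $w_j\le\min\{t,1-t\}$. A *pair of scale $j$* is $(X_j^+,X_j^-)=(t+U,t-U)$, with $U$ uniform on $[0,w_j]$.
4. For each available $j$, draw $\lfloor n2^{-j}\rfloor$ pairs. Query one point of each pair, chosen by a fair coin. Let $S_j$ be the number of nonzero responses.
5. Let $\hat\jmath$ be the largest available $j$ with $S_j\ge2^j$. Set $V_3=\operatorname{maj}_{1024n}(|Y(X_{\hat\jmath}^+)|-|Y(X_{\hat\jmath}^-)|)$. If there is no such $j$, set $V_3=0$.
6. Return $V=(V_1+V_2+V_3)/3$.

Vote makes at most $2052n$ queries. Procedure 2 uses it to shrink an interval. Early stages are easier but their mistakes cost more, so they receive smaller samples and more repetitions.

**Procedure 2: Search$(\epsilon,n,\eta)$**, for $0<\eta\le1$.

1. Let $k_0$ be the least integer with $(3/4)^{k_0}\le2\epsilon$. Put $\ell=(3/4)^{k_0}$ and $J=[0,1]$.
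2. For stages $i=k_0,k_0-1,\dots,1$:
   - Write $J=[x,x+4h]$, $t_1=x+h$ and $t_2=x+3h$.
   - For $k=1,2$, let $W_k$ be the average of $\lceil288(2i+\ln(1/\eta))\rceil$ calls of Vote$(t_k,h,\lfloor n/i^3\rfloor)$.
   - If $W_1\le-1/12$, set $J=[t_1,x+4h]$. Otherwise, if $W_2\ge1/12$, set $J=[x,t_2]$. If neither holds, return $J$.
3. Return $J$.

**Algorithm 1** (input $\epsilon,\delta$). For $m=1,2,\dots$, run Search$(\epsilon,2^m,\delta/(2m^2))$. As soon as the returned interval has length $\ell$, output its midpoint.

The algorithm does not use $f,C,\beta,c$ or the clearance. It also does not know which of Conditions 2 and 3 holds.

### 3.2 Analysis

As in [14], Condition 1 alone makes the output reliable.

**Theorem 1.** Under Condition 1, the probability that Algorithm 1 stops with $|\hat\theta-\theta^*|>\epsilon$ is at most $\delta/2$.

Either of the other two conditions bounds the number of queries. Let $\theta^*$ have clearance at least $\rho\ge0$.

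**Theorem 2.** Under Conditions 1 and 2, with probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-accurate threshold within $O\big(\Gamma(T_2(\epsilon/2,\rho/9),\delta)\big)$ queries. The constant depends only on $\beta$.

**Theorem 3.** Under Conditions 1 and 3, the same holds with $O\big(\Gamma(T_3(\epsilon/2,\rho/9),\delta)\big)$ queries. The constant depends only on $c$.

Choosing $r=\epsilon/2$ in the infima recovers Theorems 2 and 3 of [14], wherever the threshold lies.

### 3.3 Lower bounds

Let $0\le\rho\le1/4$ and $\delta\le1/8$.

**Theorem 4.** For every $f,C,\beta$, and every $\epsilon$ below a constant depending only on $\beta$,
$$
\Lambda(\epsilon,\delta,\mathcal F_2(\rho))\ge\frac1{74}\,T_2(12\epsilon,2\rho)\ln\frac1{4\delta}.
$$

**Theorem 5.** For every $\alpha>0$ and all small $\epsilon$,
$$
\Lambda(\epsilon,\delta,\mathcal F_3(\alpha,\rho))=\Omega\big(\epsilon^{-\min\{\alpha,2\}}\ln\tfrac1\delta\big),\qquad
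\Lambda(\epsilon,\delta,\mathcal F_3(\alpha,0))=\Omega\big(\epsilon^{-\alpha}\ln\tfrac1\delta\big).
$$

The first bound of Theorem 5 is essentially contained in the divergence calculation of [14]. We include it because Theorem 3 now matches it for $\alpha>2$ and $\rho>0$.

### 3.4 Remarks

**Polynomial rates.** For $f(r)=r^\alpha$ and fixed $\rho>0$, as $\epsilon\to0$,
$$
T_2(\epsilon,\rho)=\Theta\big(\epsilon^{-2\beta-\min\{\alpha,2\}(1-\beta)_+}\big),\qquad T_3(\epsilon,\rho)=\Theta\big(\epsilon^{-\min\{\alpha,2\}}\big).\tag{1}
$$
For the upper estimate on $T_2$, take $r=\epsilon^{1-\beta}$ if $\alpha<2$ and $\beta<1$, and take $r=\rho$ otherwise. For the lower estimate, apply $u+v\ge\max\{u,u^{1-p}v^p\}$ to the numerator, with $p=\min\{\alpha,2\}/2$. The calculation for $T_3$ is the same with $\beta=0$. For example, at $\alpha=\beta=1$ the rate under Conditions 1 and 2 falls from $\epsilon^{-3}$ to $\epsilon^{-2}$.

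**Very frequent abstention.** If $\rho>0$ and $f(\rho/9)>0$, Theorem 2 gives $\tilde O(\epsilon^{-2\max\{\beta,1\}})$ however quickly $f$ vanishes at zero. For $f(r)=e^{-1/r}$, the bound of [14] is exponential in $1/\epsilon$.

**Scope.** Our gain in the exponent uses the symmetry contained in Condition 1. The consistency proof in [14] assumes the same condition, but needs only monotonicity on each side of the threshold.

The iterated logarithm in $\Gamma$ comes from stopping without knowing the signal strength, as in Farrell's sequential tests [4]. We do not prove that it is necessary here.

For $\beta=0$, our upper bounds hold with $T_2$ replaced by $T_2\ln^3(1/\epsilon)$; see the proof of Lemma 2.

## 4 The multidimensional case

In this section $d\ge2$ and $\kappa=(d-1)/\gamma$. Constants may also depend on $d,K,\gamma$.

### 4.1 Lower bounds

Let $0\le\rho\le1/4$ and $\delta\le1/32$.

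**Theorem 6.** There is a constant $A$, depending only on $d$, such that for every $f,C,\beta$ and all small $\epsilon$,
$$
\Lambda(\epsilon,\delta,\mathcal F_2(\rho))=\Omega\big(\epsilon^{-\kappa}\,T_2(A\epsilon,2\rho)\big).
$$

**Theorem 7.** For every $\alpha>0$ and all small $\epsilon$,
$$
\Lambda(\epsilon,\delta,\mathcal F_3(\alpha,\rho))=\Omega\big(\epsilon^{-\min\{\alpha,2\}-\kappa}\big),\qquad
\Lambda(\epsilon,\delta,\mathcal F_3(\alpha,0))=\Omega\big(\epsilon^{-\min\{\alpha,2\}-\kappa}+\epsilon^{-\alpha}\big).
$$

### 4.2 Algorithm and analysis

Let $q=\lfloor\gamma\rfloor$. Divide $[0,1]^{d-1}$ into cubes of side $1/M$. Divide each cube into $(q+1)^{d-1}$ equal subcubes, and take their centers as nodes. Given values at the nodes, we interpolate on each cube by the polynomial of degree at most $q$ in each variable.

Let $B\ge1$ be $(q+1)^{d-1}$ times the largest supremum norm of a Lagrange basis polynomial on its cube. It depends only on $d$ and $q$. Choose the least integer $M\ge1$ with $(1+B)K(\sqrt d/M)^\gamma\le\epsilon/2$. This gives nodes $\tilde x_1,\dots,\tilde x_N$ with $N=\Theta(\epsilon^{-\kappa})$. Put $\epsilon_1=\epsilon/(16B)$, and let $\ell$ be the final length in Search at accuracy $\epsilon_1$.

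The $L^1$ loss requires only that the line searches be accurate on average. Algorithm 2 uses this to avoid a union bound over lines.

**Algorithm 2** (input $\epsilon,\delta,K,\gamma$). For $m=1,2,\dots$:

1. Put $\eta_m=\min\{1,N\delta/(2m^2)\}$.
2. On the vertical line through each $\tilde x_k$, run Search$(\epsilon_1,2^m,\eta_m)$ to obtain an interval $J_k$.
3. If $\frac1N\sum_k|J_k|\le3\ell$, output the interpolant of the midpoints of the $J_k$.

**Theorem 8.** Under Condition 1, the probability that Algorithm 2 stops with $\|\hat g-g^*\|>\epsilon$ is at most $\delta/2$.

**Theorem 9.** Let $\nu\in\{2,3\}$, and let $g^*$ have clearance at least $\rho\ge0$. Under Conditions 1 and $\nu$, with probability at least $1-\delta$, Algorithm 2 outputs an $\epsilon$-accurate boundary within
$$
O\big(N\,\Gamma(T_\nu(\epsilon_1/2,\rho/9),\,N\delta)\big)
$$
queries.

Since the second argument of $\Gamma$ is $N\delta$, its logarithmic factor is bounded whenever $\delta$ is fixed and $T_\nu$ is polynomial in $1/\epsilon$.

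**Corollary 1.** Fix $\delta\le1/32$. Suppose that $f$ is positive on $(0,1]$ and that $f(2r)/f(r)$ is bounded. Then, uniformly in $\rho\in[0,1/4]$,
$$
\Lambda(\epsilon,\delta,\mathcal F_2(\rho))=\Theta\big(\epsilon^{-\kappa}\,T_2(\epsilon,\rho)\big)\qquad(\epsilon\to0),
$$
and Algorithm 2 attains this order.

Taking $f\equiv1$ gives $\Theta(\epsilon^{-2\beta-\kappa})$ for labelers who never abstain.

Under Condition 3 we can dispense with clearance. All lines then share the same function $f$. Once the boundary has been located on one line, that line can replace any window that would leave the cube.

**Algorithm 3** (input $\epsilon,\delta,K,\gamma$).

1. Run Algorithm 1 with input $(\epsilon_1/4,\delta/2)$ on the line through $\tilde x_1$, obtaining $\hat\theta_0$.
2. For $u\in[0,1/2]$, define $R(u)=(\tilde x_1,\hat\theta_0+u)$ if $\hat\theta_0\le1/2$, and $R(u)=(\tilde x_1,\hat\theta_0-u)$ otherwise.
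3. Run Algorithm 2 with confidence $\delta/2$, changing step 3 of Vote as follows. A scale $j\ge3$ is available if $w_j\le1/2$. On the line through $\tilde x$, with $U$ uniform on $[0,w_j]$, the pair is
$$
(X_j^+,X_j^-)=\begin{cases}\big((\tilde x,t+U),\,R(U)\big)&\text{if }t\le1/2,\\ \big(R(U),\,(\tilde x,t-U)\big)&\text{if }t>1/2.\end{cases}
$$

**Theorem 10.** Under Conditions 1 and 3, for every $g^*\in\Sigma(K,\gamma)$, with probability at least $1-\delta$, Algorithm 3 outputs an $\epsilon$-accurate boundary within
$$
O\big(\Gamma(1/f(\epsilon_1/8),\delta)+N\,\Gamma(T_3(\epsilon_1/2,1/16),N\delta)\big)
$$
queries. For $f(r)\asymp r^\alpha$ and fixed $\delta$, this is $O\big(\epsilon^{-\alpha}\ln\ln\frac1\epsilon+\epsilon^{-\min\{\alpha,2\}-\kappa}\big)$.

These are the hypotheses of Theorem 10 of [14]. For $\alpha>2$, the worst-case exponent falls from $\alpha+\kappa$ to $\max\{\alpha,2+\kappa\}$, which is optimal by Theorem 7. Unlike the first two algorithms, Algorithm 3 uses Condition 3 for correctness as well as for speed.

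## A Proof of query complexities

Lemmas 4–8 are stated and proved in Appendix C.

### A.1 Properties of Procedures 1 and 2

Fix a vertical line with threshold $\theta$. Write $a=F(\Delta)$ on this line, with $F$ nondecreasing on $[0,\infty)$. Under Condition 3, take $F=f$ on $[0,1]$. For a test point $t$, put $s=|t-\theta|$ and $\sigma=\sigma(t)$.

To cover Algorithm 3 at the same time, we use only two properties of the pairs. They involve a *slack* $\zeta\ge0$ and a *reach* $\varrho\in[0,1/2]$, and are required when $\zeta<s\le4h$.

- **(P1)** There are numbers $y^+,y^-$ with $|y^\pm|\le s$ and $\sigma\cdot(y^+-y^-)\ge s-\zeta$, such that $a(X_j^\pm)=F(|U+y^\pm|)$ for every available $j$.
- **(P2)** If $s<r\le\varrho$, then every $j\ge3$ with $w_j<8r$ is available.

The pairs of Procedure 1 satisfy (P1) with $\zeta=0$ and $y^\pm=\pm(t-\theta)$. If the clearance is at least $\rho$, they satisfy (P2) with $\varrho=\rho/9$, because $\min\{t,1-t\}\ge\rho-s>8r$.

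**Lemma 1.** Assume Condition 1, and (P1) with $\zeta\le h/2$. Let $V$ be the output of Vote$(t,h,n)$.

(a) If $\zeta<s\le4h$, then $\sigma\mathbb EV\ge0$.

(b) Assume also (P2) and Condition $\nu$, where $\nu\in\{2,3\}$. If $h\le s\le4h$ and $n>1024\,T_\nu(h,\varrho)$, then $\sigma\mathbb EV\ge1/6$.

*Proof.* (a) By Lemma 4, it suffices to check $\sigma\mathbb EZ\ge0$ for each variable $Z$ whose majority is taken. For $V_1$ this is Condition 1. For $V_2$ we have $\sigma\mathbb EZ=F(s+h)-F(|s-h|)\ge0$. For $Z_j=|Y(X_j^+)|-|Y(X_j^-)|$ it follows from (P1) and Lemma 6(a), since $|y^\pm|\le4h\le w_j/2$. Step 5 uses fresh samples, so $\sigma\mathbb E[V_3\mid\text{pilot}]\ge0$ for every outcome of the pilot in step 4.

(b) By the proof of (a), it suffices to show $\sigma\mathbb EV_k\ge1/2$ for one $k$. Put $b=Ch^\beta$ if $\nu=2$, and $b=c$ if $\nu=3$. Choose $0<r\le\max\{h,\varrho\}$ with
$$
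nf(r)>1024\,(b^{-2}+r^2/h^2).\tag{2}
$$

*Case 1: $F(s)\ge f(r)/2$.* If $\nu=2$, the variable $Z=Y(t)$ has $\sigma\mathbb EZ\ge bF(s)$ and $\mathbb EZ^2=F(s)$.

If $\nu=3$, note that $s-h\le\frac35(s+h)$. So the variable $Z$ of step 2 has $\sigma\mathbb EZ\ge bF(s+h)$ and $\mathbb EZ^2\le2F(s+h)$.

In both cases (2) gives $(\mathbb EZ)^2/\mathbb EZ^2\ge b^2f(r)/4\ge256/n$. Lemma 4 yields $\sigma\mathbb EV_k\ge1/2$, with $k=1$ or $k=2$ respectively.

*Case 2: $F(s)<f(r)/2$.* Since $F(s)\ge f(s)$, we have $r>s\ge h$, and hence $r\le\varrho\le1/2$. The distance $r$ therefore occurs on the line, so $F(r)\ge f(r)>2F(s)$.

Let $j_0$ satisfy $4r\le2^{j_0}h<8r$. Then $j_0\ge3$, and $j_0$ is available by (P2). Put $p_j=\frac12\mathbb E[a(X_j^+)+a(X_j^-)]$. For available $j\ge j_0$, Lemma 6(b) and (P1) give
$$
p_j\ge f(r)/2,\qquad \sigma\mathbb EZ_j\ge\frac{s-\zeta}{2w_j}\,p_j\ge2^{-j-2}p_j .
$$
Since $\mathbb EZ_j^2\le2p_j$, it follows that
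$$
(\mathbb EZ_j)^2/\mathbb EZ_j^2\ge4^{-j}p_j/32 .\tag{3}
$$

The count $S_j$ is binomial, with mean $\mu_j=\lfloor n2^{-j}\rfloor p_j$ and variance at most $\mu_j$. From (2) and $4^{j_0}<64r^2/h^2$ we get $n4^{-j_0}p_{j_0}\ge8$. Hence $\mu_{j_0}\ge4\cdot2^{j_0}\ge32$, and Chebyshev's inequality gives
$$
P(S_{j_0}<2^{j_0})\le\frac{16}{9\mu_{j_0}}\le\frac1{18}.
$$
If an available $j>j_0$ has $n4^{-j}p_j<1/4$, then $\mu_j<2^j/4$, and Chebyshev's inequality gives $P(S_j\ge2^j)\le\frac49\,2^{-j}$. These bounds sum to at most $1/18$ over $j\ge4$.

Thus, with probability at least $8/9$, the pilot selects a scale $\hat\jmath\ge j_0$ with $n4^{-\hat\jmath}p_{\hat\jmath}\ge1/4$. For such a scale the ratio in (3) is at least $1/(128n)$, so Lemma 4 gives $\sigma\mathbb E[V_3\mid\text{pilot}]\ge3/4$. For all other outcomes this conditional expectation is nonnegative. Therefore $\sigma\mathbb EV_3\ge2/3$. ∎

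**Lemma 2.** Assume Condition 1, and (P1) with $\zeta\le\epsilon/4$. Search$(\epsilon,n,\eta)$ makes $O(n(1+\ln(1/\eta)))$ queries, and its output $J$ has the following properties.

(a) The midpoint of $J$ is within $|J|/2+\zeta+D$ of $\theta$, where $D\ge0$ is a function of the run satisfying
$$
P(D>0)\le\eta/6,\qquad\mathbb ED^2\le\eta\ell^2/3 .
$$

(b) Assume also (P2) and Condition $\nu$. There is $A_0\ge1$, depending only on $\beta$ or $c$, such that for $n\ge A_0T_\nu(\epsilon/2,\varrho)$ the variable $D'=|J|\,\mathbf 1[|J|>\ell]$ satisfies
$$
P(D'>0)\le\eta/3,\qquad\mathbb E(D')^2\le2\eta\ell^2/3 .
$$

*Proof.* Stage $i$ makes $O\big(n(i+\ln(1/\eta))/i^3\big)$ queries, and summing over $i$ gives the query bound. At the start of stage $i$ the interval has length $4h_i=(4/3)^i\ell$. By the minimality of $k_0$, we have $h_i>(4/3)^{i-1}\epsilon/2\ge2\zeta$.

Condition on the history before stage $i$. By Hoeffding's inequality, each one-sided deviation of $W_k$ from its mean by at least $1/12$ has probability at most $\eta e^{-2i}$.

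Call an interval *good* if its distance from $\theta$ is at most $\zeta$. Both test points of a good interval are within $4h_i$ of $\theta$.

(a) A good interval can cease to be good in two mutually exclusive ways: either $\theta<t_1-\zeta$ and $W_1\le-1/12$, or $\theta>t_2+\zeta$ and $W_2\ge1/12$. By Lemma 1(a), this happens at stage $i$ with probability at most $\eta e^{-2i}$.

Set $D=(4/3)^i\ell$ if it happens at stage $i$, and $D=0$ if it never happens. The output is contained in the last good interval, which proves the claim about its midpoint. The bounds on $D$ follow from
$$
\sum_{i\ge1}e^{-2i}<\frac16,\qquad\sum_{i\ge1}\Big(\frac{16}9\Big)^ie^{-2i}<\frac13 .\tag{4}
$$

(b) By Lemma 7, we can choose $A_0$ so that $2048\,i^3\,T_\nu(h_i,\varrho)\le A_0T_\nu(\epsilon/2,\varrho)$ for every stage $i$. (For $\beta=0$, monotonicity of $T_2$ allows $A_0=2048k_0^3$, which gives the claim in Section 3.4.) Then $\lfloor n/i^3\rfloor>1024\,T_\nu(h_i,\varrho)$.

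Suppose stage $i$ starts with a good interval, and $\theta$ is at or to the right of its midpoint. Then $h_i\le\theta-t_1\le4h_i$, so $\mathbb EW_1\le-1/6$ by Lemma 1(b). The stage therefore returns without shrinking the interval with probability at most $\eta e^{-2i}$. If $\theta$ is to the left of the midpoint, the same argument applies to $W_2$.

If $|J|>\ell$, then some stage $i$ started with a good interval and either returned it or replaced it by one that is not good. For each $i$ this has probability at most $2\eta e^{-2i}$, and it implies $|J|\le(4/3)^i\ell$. Now apply (4). ∎

### A.2 The one-dimensional case

*Proof of Theorem 1.* Apply Lemma 2(a) with $\zeta=0$. Since $\ell/2\le\epsilon$, an inaccurate output in round $m$ requires $D>0$ in that round. The total probability is at most $\sum_m\delta/(12m^2)<\delta/2$. ∎

*Proof of Theorems 2 and 3.* Let $T=T_\nu(\epsilon/2,\rho/9)$, which we may assume finite, and let $m_0=\lceil\log_2(2A_0T)\rceil$. By Lemma 2(b), the algorithm continues beyond round $m_0$ with probability at most $\delta/6$. The first $m_0$ rounds use
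$$
O\Big(\sum_{m\le m_0}2^m\Big(1+\ln\frac{2m^2}{\delta}\Big)\Big)=O(\Gamma(T,\delta))
$$
queries. A union bound with Theorem 1 completes the proof. ∎

### A.3 The d-dimensional case

We prove Theorems 8 and 9 for any pairs satisfying (P1) and (P2) with slack $\zeta\le\epsilon_1/4$ and reach $\varrho$. The stated theorems are the case $\zeta=0$, $\varrho=\rho/9$.

*Proof of Theorem 8.* In round $m$, let $D_1,\dots,D_N$ be the variables of Lemma 2(a) on the $N$ lines. They are independent, with means at most $\ell$ and variances at most $\eta_m\ell^2/3$. By Chebyshev's inequality,
$$
P\Big(\frac1N\sum_kD_k>2\ell\Big)\le\frac{\eta_m}{3N}\le\frac{\delta}{6m^2}.
$$
These bounds sum to less than $\delta/2$. If none of these events occurs and the algorithm stops, the average error of the midpoints is at most
$$
\tfrac32\ell+\zeta+2\ell\le8\epsilon_1=\frac{\epsilon}{2B}.
$$
Lemma 8 then gives $\|\hat g-g^*\|\le\epsilon$. ∎

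*Proof of Theorem 9.* Let $T=T_\nu(\epsilon_1/2,\varrho)$ and $m_0=\lceil\log_2(2A_0T)\rceil$. In round $m_0$ we have $|J_k|\le\ell+D_k'$, where the $D_k'$ are the variables of Lemma 2(b). They are independent, with means at most $\ell$. By Chebyshev's inequality, their average exceeds $2\ell$ with probability at most $2\eta_{m_0}/(3N)\le\delta/3$.

Outside this event the algorithm stops by round $m_0$, after
$$
O\big(N2^{m_0}(1+\ln(1/\eta_{m_0}))\big)=O\big(N\,\Gamma(T,N\delta)\big)
$$
queries. Combine this with Theorem 8. ∎

*Proof of Corollary 1.* Substituting $r/\lambda$ for $r$ in the infimum shows that $T_2(\epsilon/\lambda,\rho/\lambda)=O(T_2(\epsilon,\rho))$ for each fixed $\lambda\ge1$. Together with monotonicity, this shows that the values of $T_2$ in Theorems 6 and 9 are both $\Theta(T_2(\epsilon,\rho))$.

The hypothesis on $f$ also bounds $1/f(\epsilon)$, and hence $T_2$, by a polynomial in $1/\epsilon$. Thus $\ln^2(2T_2)=o(N)$, and $\Gamma(T_2,N\delta)=O(T_2)$. ∎

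*Proof of Theorem 10.* Put $\zeta=\epsilon_1/4$, and apply Theorem 3 with $\rho=0$. With probability at least $1-\delta/2$, step 1 makes $O(\Gamma(1/f(\epsilon_1/8),\delta))$ queries and returns $\hat\theta_0$ within $\zeta$ of $g^*(\tilde x_1)$.

Condition on such an outcome. By Condition 3, $a(R(u))=f(|u+e_0|)$ for a fixed number $e_0$ with $|e_0|\le\zeta$. On a line with threshold $\theta$, the modified pairs lie in the cube and satisfy (P1) with
$$
(y^+,y^-)=\begin{cases}(t-\theta,\ e_0)&\text{if }t\le1/2,\\(e_0,\ \theta-t)&\text{if }t>1/2.\end{cases}
$$
They satisfy (P2) with $\varrho=1/16$. All later queries are fresh, so the line searches are conditionally independent. The proofs of Theorems 8 and 9 now apply with confidence $\delta/2$, and give the second term of the bound. The polynomial case follows from (1). ∎

## B Proof of lower bounds

For distributions on $\{-1,0,1\}$, let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. An *$(h,\xi)$-path* is a family $(P_z)_{0\le z\le h}$ of one-dimensional labelers, with thresholds $\theta_0+z$, such that
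$$
H^2(P_z(\cdot\mid x),P_0(\cdot\mid x))\le\xi\le1\quad\text{for all }x,z .
$$
An algorithm with query complexity $n$ may be stopped after $n$ queries without losing its guarantee. We assume this has been done.

Suppose two response distributions have response rates $\sin^2\phi$ and $\sin^2\phi'$, with $\phi,\phi'\in[0,\pi/2]$. Let the unit vectors $v,v'\in\mathbb R^2$ consist of the square roots of their label probabilities given a response. Their vectors of square roots are $(\cos\phi,v\sin\phi)$ and $(\cos\phi',v'\sin\phi')$, so the triangle inequality gives
$$
H\le|\phi-\phi'|+\|v-v'\|\sin\phi .\tag{5}
$$

### B.1 The one-dimensional case

Given a $(3\epsilon,\xi)$-path, an $\epsilon$-accurate estimate distinguishes $P_0$ from $P_{3\epsilon}$. Lemma 5 then gives $2\delta\ge\frac12e^{-2n\xi}$, that is,
$$
n\ge\frac1{2\xi}\ln\frac1{4\delta}.\tag{6}
$$

*Proof of Theorem 4.* Let $h\le1/4$ be small enough that $(4h)^{-2\beta}\ge37$. Put
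$$
b=Ch^\beta,\qquad\tau=T_2(4h,2\rho)^{-1/2},\qquad\phi(r)=\frac\pi2\min\Big\{1,\ \tau\Big(\frac1b+\frac rh\Big)\Big\}.
$$
Then $37\tau^2\le1$. Since $\rho+2h\le\max\{4h,2\rho\}$, the definition of $T_2$ gives $f(r)\le\tau^2(1/b+r/h)^2$ for $0<r\le\rho+2h$. By monotonicity of $f$, this extends to $r=0$. Using $\sin(\pi u/2)\ge u$ on $[0,1]$, we obtain
$$
\sin^2\phi(r)\ge f(r)\qquad(0\le r\le\rho+2h).\tag{7}
$$

For $0\le z\le h$, let $P_z$ have threshold $\rho+z$ and response rate
$$
a_z(x)=\begin{cases}\sin^2\phi(|x-\rho-z|)&\text{if }x\le2\rho+2h,\\1&\text{if }x>2\rho+2h.\end{cases}
$$
A returned label is correct with probability $(1+b)/2$ on the window $(\rho,\rho+h]$, and with probability $1$ elsewhere.

Every point to the right of $2\rho+2h$ is farther from the threshold than every point of $[0,2\rho+2h]$. So Condition 1 holds. Distances within $[0,2\rho+2h]$ are at most $\rho+2h$, so (7) gives the first part of Condition 2. The second part holds because $C\Delta^\beta\le b$ on the window. The clearance is at least $\rho$. Hence $P_z$ belongs to $\mathcal F_2(\rho)$.

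Now compare $P_z$ with $P_0$ using (5). The angles differ by at most $\pi\tau/2$ everywhere. The vectors $v,v'$ can differ only on the window, and there
$$
\sin\phi\le\pi\tau/b,\qquad\|v-v'\|^2\le2\big(1-\sqrt{1-b^2}\big)\le2b^2 .
$$
Thus $H^2\le(\pi/2+\sqrt2\,\pi)^2\tau^2\le37\tau^2$. We have constructed an $(h,37/T_2(4h,2\rho))$-path. Take $h=3\epsilon$ and apply (6). ∎

*Proof of Theorem 5.* For the first bound, let $h\le1/4$. Give $P_z$ the threshold $1/2+z$, the response rate $|x-1/2-z|^\alpha$, and correct labels. These labelers belong to $\mathcal F_3(\alpha,\rho)$.

The function $\arcsin(r^{\alpha/2})$ is Hölder of order $\min\{\alpha/2,1\}$ on $[0,3/4]$. Where the labels of $P_0$ and $P_z$ differ, the response rate is at most $h^\alpha$. By (5), for small $h$ this is an $(h,O(h^{\min\{\alpha,2\}}))$-path. Take $h=3\epsilon$ and apply (6).

For the second bound, put $h=3\epsilon$ and consider two labelers with correct labels.

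- The first has threshold $0$ and response rate $f_0(\Delta)$, where $f_0(r)=(r/2)^\alpha$.
- The second has threshold $h$ and response rate $f_1(\Delta)$, where $f_1(r)=(\chi(r)/2)^\alpha$ and $\chi(r)=r+\min\{r,h\}$.

We have $r\le\chi(r)\le2r$ and $\chi(r)-\chi(2r/3)\ge r/3\ge\chi(r)/6$. So both labelers belong to $\mathcal F_3(\alpha,0)$.

They agree at every $x\ge2h$. At every $x<2h$ both response rates are at most $h^\alpha$, so $H^2\le2h^\alpha$. The argument for (6) uses only these two labelers, and applies with $\xi=2h^\alpha$. ∎

### B.2 The d-dimensional case

**Lemma 3.** There is a constant $A'$, depending only on $d$, with the following property. Let $\epsilon$ be small and $h=A'\epsilon$, and let $(P_z)$ be an $(h,\xi)$-path. Consider all boundaries $g\in\Sigma(K,\gamma)$ with values in $[\theta_0,\theta_0+h]$, each with the labeler that follows $P_{g(\tilde x)-\theta_0}$ on the line through $\tilde x$. For $\delta\le1/32$, this family has query complexity $\Omega(\epsilon^{-\kappa}/\xi)$.

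*Proof.* Fix a nonzero smooth function $\psi:\mathbb R^{d-1}\to[0,1]$ supported in the open unit cube, and put $A'=64/\int\psi$. Divide $[0,1]^{d-1}$ into $Q=m^{d-1}$ equal cells with lower corners $u_j$. For $\omega\in\{0,1\}^Q$ set
$$
g_\omega(\tilde x)=\theta_0+h\sum_j\omega_j\psi(m(\tilde x-u_j)).
$$
With $q=\lfloor\gamma\rfloor$, the Taylor remainder of $g_\omega$ over a displacement of length $r$ is $O(h\min\{(mr)^q,(mr)^{q+1}\})=O(hm^\gamma r^\gamma)$, uniformly in $\omega$. We can therefore choose $m=\Theta(h^{-1/\gamma})$ so that every $g_\omega$ lies in $\Sigma(K,\gamma)$. Then $Q=\Theta(\epsilon^{-\kappa})$.

Suppose an algorithm succeeds with $n$ queries, and let $g_{\hat\omega}$ be the member of this family nearest to its output. The distance $\|g_\omega-g_{\omega'}\|$ equals $64\epsilon$ times the fraction of coordinates in which $\omega$ and $\omega'$ differ. If the output is $\epsilon$-accurate, then $\|g_{\hat\omega}-g_\omega\|\le2\epsilon$. So for uniformly random $\omega$,
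$$
\frac1Q\sum_jP(\hat\omega_j\ne\omega_j)\le\frac1{32}+\delta\le\frac1{16}.
$$

Put $k=\lfloor16n/Q\rfloor$. Define a test for $\omega_j$ by running the algorithm and reporting $\hat\omega_j$, except that the test stops and reports $0$ just before a $(k+1)$-st query above cell $j$. In any run, at most $Q/16$ cells receive more than $k$ queries. The error probability of these tests, averaged over $j$ and $\omega$, is therefore at most $1/8$.

Changing $\omega_j$ changes the labeler only above cell $j$, where $H^2\le\xi$. By Lemma 5, the same average is at least $\frac14e^{-2k\xi}$. Hence $k\ge(\ln2)/(2\xi)$, and $n\ge Q(\ln2)/(32\xi)$. ∎

*Proof of Theorem 6.* Apply Lemma 3 to the path in the proof of Theorem 4, and put $A=4A'$. Conditions 1 and 2 and the clearance bound hold on each line, so the resulting family lies in $\mathcal F_2(\rho)$. ∎

*Proof of Theorem 7.* Apply Lemma 3 to the path in the proof of Theorem 5. Every line has response rate $\Delta^\alpha$, so the family lies in $\mathcal F_3(\alpha,\rho)$. This proves the first bound.

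For the term $\epsilon^{-\alpha}$, take the constant boundaries $0$ and $3\epsilon$, and use on every line the two labelers from the second part of that proof. The boundaries are $3\epsilon$ apart, and $H^2\le2(3\epsilon)^\alpha$ at every point. So (6) applies. ∎

## C Technical lemmas

### C.1 Concentration bounds

**Lemma 4.** Let $Z\in\{-1,0,1\}$ have $\mathbb EZ\ge0$. Then $\mathbb E\operatorname{maj}_n(Z)\ge0$. If $\mathbb EZ>0$ and $n\ge1$, then
$$
\mathbb E\operatorname{maj}_n(Z)\ge1-\frac{2\,\mathbb EZ^2}{n(\mathbb EZ)^2}.
$$

*Proof.* Since $P(Z=1)\ge P(Z=-1)$, any sequence with positive sum is at least as likely as its negative. This gives the first claim. For the second, let $S$ be the sum of the $n$ copies. Then $\mathbb E\operatorname{sgn}S\ge1-2P(S\le0)$, and Chebyshev's inequality gives $P(S\le0)\le\mathbb EZ^2/(n(\mathbb EZ)^2)$. ∎

### C.2 Distances between distributions

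**Lemma 5.** Suppose two labelers agree outside a set $S$ and satisfy $H^2\le\xi\le1$ at each point of $S$. Suppose a test makes a bounded number of queries, at most $k$ of them in $S$. Then its two error probabilities sum to at least $\frac12e^{-2k\xi}$.

*Proof.* Fix the internal randomness, so that the test is a finite decision tree. The affinity $\sum_y\sqrt{P(y\mid x)Q(y\mid x)}$ is at least $1-\xi/2$ for $x\in S$, and equals $1$ elsewhere. By induction from the leaves, the two distributions $p,p'$ on leaves satisfy $\sum\sqrt{pp'}\ge(1-\xi/2)^k\ge e^{-k\xi}$.

The error probabilities sum to at least $\sum\min\{p,p'\}$. By the Cauchy–Schwarz inequality, this is at least $\frac12(\sum\sqrt{pp'})^2$. Now average over the randomness. ∎

### C.3 Other lemmas

**Lemma 6.** Let $F:[0,\infty)\to[0,1]$ be nondecreasing, let $U$ be uniform on $[0,w]$, and put $G(v)=\mathbb EF(|U+v|)$.

(a) $G$ is nondecreasing on $[-w/2,w/2]$.

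(b) Suppose $s\le r\le w/4$ and $F(r)\ge2F(s)$. Then, for $-s\le v_1<v_2\le s$,
$$
G(v_1)\ge\frac{F(r)}2,\qquad G(v_2)-G(v_1)\ge\frac{v_2-v_1}{2w}\,G(v_2).
$$

*Proof.* For $-w/2\le v_1<v_2\le w/2$,
$$
w\,\big(G(v_2)-G(v_1)\big)=\int_{v_1}^{v_2}\big(F(w+v)-F(|v|)\big)\,dv .
$$
Since $w+v\ge|v|$, this proves (a).

Under the assumptions of (b), $F(w+v)\ge F(r)\ge2F(|v|)$. So the integral is at least $\frac12\int_{w+v_1}^{w+v_2}F$. Now $G(v_2)$ is the average of $F(|u|)$ over $[v_2,w+v_2]$. On the initial part $[v_2,w+v_1]$ of this interval we have $|u|\le w+v_1$. The average over the remaining part $[w+v_1,w+v_2]$ is therefore at least $G(v_2)$. This proves the second inequality.

The first follows from $G(v_1)\ge F(r)\,P(U\ge2r)\ge F(r)/2$. ∎

**Lemma 7.** For $\nu\in\{2,3\}$ there are $A_1,A_2>0$, depending only on $\beta$ or on $c$ respectively, such that
$$
T_\nu(\lambda h,\varrho)\le A_1\lambda^{-A_2}\,T_\nu(h,\varrho)\qquad\text{whenever }\lambda\ge1\text{ and }\lambda h\le1 .
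$$

*Proof.* Let $r$ be admissible in the infimum defining $T_\nu(h,\varrho)$. It is then also admissible for $T_\nu(\lambda h,\varrho)$.

For $\nu=2$, keep the same $r$. The numerator is multiplied by at most $\lambda^{-2\min\{\beta,1\}}$.

For $\nu=3$ and $r\ge\sqrt\lambda\,h$, again keep $r$, and use
$$
c^{-2}+\frac{r^2}{\lambda^2h^2}\le\frac2{c^2\lambda}\cdot\frac{r^2}{h^2}.
$$
For $\nu=3$ and $r<\sqrt\lambda\,h$, replace $r$ by $\lambda h$. Iterating Condition 3 gives $f(r)\le(1-c)^kf(\lambda h)$, where $k=\lfloor\log_{3/2}\sqrt\lambda\rfloor$. Hence
$$
\frac{c^{-2}+1}{f(\lambda h)}\le2(1-c)^k\,\frac{c^{-2}}{f(r)}.
$$
In every case the objective is multiplied by at most a constant times a fixed negative power of $\lambda$. Take the infimum over $r$. ∎

**Lemma 8.** If $\hat g$ interpolates values $\hat\theta_k$ at the nodes of Section 4.2, then
$$
\|\hat g-g^*\|\le\frac\epsilon2+\frac BN\sum_k|\hat\theta_k-g^*(\tilde x_k)| .
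$$

*Proof.* On each cube, $g^*$ is within $K(\sqrt d/M)^\gamma$ of its Taylor polynomial at the center. Interpolation reproduces that polynomial, and the absolute values of the basis polynomials sum to at most $B$. So the interpolant of the true values is uniformly within $(1+B)K(\sqrt d/M)^\gamma\le\epsilon/2$ of $g^*$. Each basis polynomial has $L^1$ norm at most $B/N$ on its cube, which gives the second term. ∎
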